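\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[english]{babel}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathbf i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}

\title{A multiscale CLT in the bulk for one-sided Plancherel representations of the infinite-dimensional unitary group}
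\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the noncommuting height functions attached to overlapping coordinate subgroups of $U(\infty)$ in a one-sided Plancherel representation, with ranks of the order of the Plancherel parameter. We prove a quantitative central limit theorem for their averages against weights that are supported in the bulk and have bounded $\ell^1$ norm and small $\ell^2$ norm. No smoothness of the weights and no regularity of the overlaps are assumed. This gives commutative Gaussian limits in the bulk on every mesoscopic scale, and for logarithmically normalized values at single points. On the global scale it extends the theorem of Borodin and Bufetov from polynomials to all Borel test functions of polynomial growth.
\end{abstract}

\section{Introduction}

Restricting a finite trace representation of $U(\infty)$ to a tower of unitary subgroups produces a random stepped surface. For the one-sided Plancherel representations with a large parameter, Borodin and Ferrari \cite{BF} showed that this surface fluctuates as the Gaussian Free Field (GFF), and that its height at one point is asymptotically Gaussian with logarithmic variance. Global fluctuations along one tower are now known for much more general characters, see \cite{BG}.

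Two different towers give two surfaces whose heights are, in general, noncommuting operators. Borodin and Bufetov \cite{BB1}, \cite{BB2} found that the noncommutativity is lost in the global limit. Integrals of the height functions against polynomials converge to the corresponding integrals of a family of correlated GFFs, the one that also describes submatrices of Wigner matrices \cite{Bor}. Kuan \cite{Ku} added a time variable to this picture. Recently Raposo \cite{Rap} proved an analogue for the symmetric groups, and described the rescaled iterated brackets of height functions for symmetric groups and for Wigner matrices. These works use polynomial test functions of fixed degree, so they probe the surfaces at distances comparable to the size $L$ of the system. (The small-scale limits in \cite{Rap} are taken in the limiting Gaussian fields.)

The aim of this paper is to find out how far below the scale $L$ the commutative Gaussian description remains valid.

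Our main result is that, for one-sided Plancherel representations and in the bulk, it is valid on all scales above the lattice spacing. Average each of several height functions against a weight, with the total mass of the weights bounded. Then the trace of the ordered product of the exponentials of these averages differs from its Gaussian value by at most a constant times the square root of the total $\ell^2$ norm of the weights. The bound is uniform in $L$, in the overlaps of the subgroups, and in their number.

Three limit theorems follow. The first is a joint CLT for the values of noncommuting height functions at single bulk points. The second holds in bulk windows of any size $L'$ with $1\ll L'\ll L$, however slowly $L'$ grows; it fails for bounded $L'$. The third is the theorem of \cite{BB1}, \cite{BB2} for Borel test functions of polynomial growth.

Related results are known in commutative settings. For overlapping random matrices, non-polynomial test functions on the global scale were treated in \cite{Kar}, \cite{LRS}. For mesoscopic statistics of a single ensemble see e.g.\ \cite{BD2}, \cite{DJ}.

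The proof treats the Perelomov--Popov matrix \cite{PP} as a random matrix, an idea due to Biane \cite{Bi}, see also \cite{CNS}. From random matrix theory we borrow loop equations \cite{J1}, \cite{BGG}, a differential equation for the characteristic function \cite{LyP}, and smoothing by the Poisson kernel \cite{Sh}. Integration by parts is supplied by an operator version of the Mecke formula for Poisson processes, cf.\ \cite{LP}. Two further ingredients make the argument work down to the lattice. One is a rank estimate for the commutator of a height function with the resolvent attached to another subgroup. The other is that we differentiate in the smoothing scale, so that only one scale is present at a time.

Section \ref{s:pre} contains definitions and Section \ref{s:main} the results. Sections \ref{s:ker} and \ref{s:one} deal with the covariance and with a single subgroup. The noncommutative estimates are in Sections \ref{s:PP} and \ref{s:res}, and the proofs are completed in Sections \ref{s:norm} and \ref{s:lim}.

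\section{Plancherel states and height functions}\label{s:pre}

Fix $\gamma>0$, let $L$ be a large parameter, and put $t=\gamma L$. The \emph{one-sided Plancherel character} of $U(\infty)$ is $\chi(U)=\exp(t\Tr(U-1))$. For a finite set $I\subset\mathbb N$, let $U(I)$ be the unitary group acting on the coordinates in $I$.

We use a concrete model of the corresponding state. Take $N$ so large that all the sets under consideration lie in $\{1,\dots,N\}$; no estimate will depend on $N$. Let $\cM$ be the $*$-algebra of sequences $A=(A^{(r)})_{r\ge0}$, where $A^{(r)}$ is an operator on $(\mathbb C^N)^{\otimes r}$ that commutes with permutations of the factors, and $\|A^{(r)}\|$ grows at most polynomially. Set
\begin{equation}\label{state}
\la A\ra=e^{-tN}\sum_{r\ge0}\frac{t^r}{r!}\Tr A^{(r)},\qquad \|A\|_p=\la|A|^p\ra^{1/p}.
\end{equation}
This is a tracial state, and the norms satisfy H\"older's inequality. Elements $U\in U(N)$ and the generators $E_{ij}$ of $\mathfrak{gl}(N)$ act on tensor powers and thus define elements of $\cM$. Since $\la U\ra=\chi(U)$, on the universal enveloping algebra \eqref{state} is the state of \cite{BB1}.

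Let $n=|I|$. The isotypic components of $U(I)$ in the tensor powers are labeled by Young diagrams $\lambda=\lambda^I$ with at most $n$ rows. Hence a function of $\lambda^I$ of polynomial growth is an element of $\cM$. Its state is its expectation under the measure
\begin{equation}\label{measure}
\mathrm{Prob}(\lambda)=e^{-tn}\frac{t^{|\lambda|}}{|\lambda|!}\dim\lambda\,\Dim_n\lambda,
\end{equation}
where $\dim\lambda$ and $\Dim_n\lambda$ are the dimensions of the irreducible representations of the symmetric group and of $U(n)$. Functions of $\lambda^I$ and of $\lambda^J$ need not commute.

As in \cite{BB1}, the \emph{height function} and its fluctuation are
\[
H_I(x)=\sqrt\pi\,\bigl|\{i\le n:\lambda^I_i-i+\tfrac12\ge x\}\bigr|,\qquad \cH_I(x)=H_I(x)-\la H_I(x)\ra .
\]
For $c\in\mathbb Z$, let $\cN_I(c)$ be the number of boxes of $\lambda^I$ with content (column minus row) equal to $c$, and let $h_I(c)=\cN_I(c)-\la\cN_I(c)\ra$. Then
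\[
\cH_I(x)=\sqrt\pi\,h_I(c)\qquad\text{for } c-\tfrac12<x\le c+\tfrac12 .
\]
For a \emph{weight} $g:\mathbb Z\to\mathbb R$ we write $h_I(g)=\sum_cg(c)h_I(c)$, and we denote the $\ell^p$ norm of $g$ by $|g|_p$.

We say that a pair $(I,x)$, $x\in\mathbb R$, is in the \emph{$\varepsilon$-bulk} if
\[
|I|\le L/\varepsilon,\qquad |x-t|\le2\sqrt{t|I|}-\varepsilon L .
\]
This forces $|I|$ to be of order $L$.

Finally, elements $F_1,\dots,F_m$ depending on $L$ \emph{converge in the sense of states} to a random vector $(\mathbf f_1,\dots,\mathbf f_m)$ if $\la F_{a_1}\cdots F_{a_l}\ra\to\mathbf E\,\mathbf f_{a_1}\cdots\mathbf f_{a_l}$ for every word $a_1,\dots,a_l$.

\section{The main result}\label{s:main}

For nonreal $z$, let $u_n(z)$ be the solution of
\begin{equation}\label{u}
z=t+tnu+1/u,\qquad |u|<(tn)^{-1/2}.
\end{equation}
For $\eta>0$ define
\[
\cC_\eta(I,x;J,y)=\frac1{2\pi^2}\ln\left|\frac{1-tkuv}{1-tku\bar v}\right|,
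\]
where $k=|I\cap J|$, $u=u_{|I|}(x+\ii\eta)$ and $v=u_{|J|}(y+\ii\eta)$. The kernel $\pi\,\cC_1$ is the covariance of the correlated GFFs of \cite{BB1}, regularized at the lattice scale. We shall see that, uniformly in the $\varepsilon$-bulk,
\begin{equation}\label{log}
\cC_1(I,x;J,y)=\frac1{2\pi^2}\ln\frac{L}{1+|x-y|+|I\triangle J|}+O(1).
\end{equation}

\begin{theorem}\label{th:1}
For any $\gamma,\varepsilon,M>0$ there are $C$ and $L_0$ such that the following holds for $L\ge L_0$ and all $m$. Let $I_1,\dots,I_m$ be finite sets and $g_1,\dots,g_m$ be weights. Assume that $(I_a,x)$ is in the $\varepsilon$-bulk whenever $g_a(x)\neq0$, and that $\sum_a|g_a|_1\le M$. Put
\[
\delta=\sum_a|g_a|_2,\qquad V_{ab}=\sum_{x,y\in\mathbb Z}g_a(x)g_b(y)\,\cC_1(I_a,x;I_b,y).
\]
Then
\[
\Bigl|\bigl\la e^{\ii h_{I_1}(g_1)}\cdots e^{\ii h_{I_m}(g_m)}\bigr\ra-\exp\Bigl(-\frac12\sum_{a,b}V_{ab}\Bigr)\Bigr|\le C\sqrt\delta .
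\]
\end{theorem}

The sets $I_a$ may repeat, so the theorem covers arbitrary words in the exponentials. For instance, the word $U_1U_2U_1^*U_2^*$ with $U_a=e^{\ii h_{I_a}(g_a)}$ gives $\|[U_1,U_2]\|_2^2=O(\sqrt\delta)$, even when the variances diverge. In terms of moments the result reads as follows.

\begin{theorem}\label{th:2}
Let the sets and weights of Theorem \ref{th:1} depend on $L$, with $m,\gamma,\varepsilon,M$ fixed. Assume that $\max_a|g_a|_\infty\to0$ and that the matrix $(V_{ab})$ has a limit as $L\to\infty$. Then $(h_{I_a}(g_a))_{a=1}^m$ converges in the sense of states to the centered Gaussian vector with covariance $\lim V_{ab}$.
\end{theorem}

In the next three statements $a,b$ range over a fixed finite set, the sets $I_a$ depend on $L\to\infty$, and convergence is in the sense of states.

\begin{corollary}[single points]\label{c:point}
Let the pairs $(I_a,x_a)$, $x_a=x_a(L)\in\mathbb Z$, be in the $\varepsilon$-bulk for a fixed $\varepsilon$, and assume that
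\[
\frac{\ln(1+|x_a-x_b|+|I_a\triangle I_b|)}{\ln L}\to\beta_{ab}.
\]
Then the elements $\cH_{I_a}(x_a)/\sqrt{\ln L}$ converge to the centered Gaussian vector with covariance $(1-\beta_{ab})/(2\pi)$.
\end{corollary}

\begin{corollary}[mesoscopic scales]\label{c:meso}
Fix $\zeta$ with $\im\zeta>0$, and let $L'\to\infty$, $L'/L\to0$. Assume that there are finite limits
\[
\frac{|I_a|-t|\zeta|^2}{L'}\to y_a,\qquad \frac{|I_a\triangle I_b|}{L'}\to d_{ab}.
\]
Let $\varphi_a$ be real bounded Borel functions with compact support and zero integral. Then the elements $\int\varphi_a(x)\,\cH_{I_a}\bigl(t(1-2\re\zeta)+L'x\bigr)dx$ converge to the centered Gaussian vector with covariance
\[
-\frac1{2\pi}\iint\varphi_a(x)\varphi_b(x')\ln\left|x-x'+\frac{(y_a-y_b)\re\zeta+\ii\,d_{ab}\im\zeta}{|\zeta|^2}\right|dx\,dx'.
\]
\end{corollary}

For nested sets $d_{ab}=|y_a-y_b|$, and this is the whole-plane GFF in linear coordinates. In general the limit depends on overlaps that the global theorem does not see, because all the sets coincide up to $o(L)$ elements.

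\begin{corollary}[global scale]\label{c:macro}
Assume that $|I_a|/L\to y_a\in(0,\infty)$ and $|I_a\cap I_b|/L\to c_{ab}$. Let $\varphi_a$ be real Borel functions on $\mathbb R$, bounded in absolute value by a polynomial. Then the elements $\int\varphi_a(x)\cH_{I_a}(Lx)\,dx$ converge to the centered Gaussian vector with covariance
\[
\frac1{2\pi}\iint\varphi_a(x)\varphi_b(x')\ln\left|\frac{c_{ab}/\gamma-\zeta_a(x)\zeta_b(x')}{c_{ab}/\gamma-\zeta_a(x)\overline{\zeta_b(x')}}\right|dx\,dx'.
\]
The integral is over $|x-\gamma|<2\sqrt{\gamma y_a}$, $|x'-\gamma|<2\sqrt{\gamma y_b}$, and $\zeta_a(x)$ is the point of the upper half-plane with $\gamma(1-2\re\zeta)=x$ and $\gamma|\zeta|^2=y_a$.
\end{corollary}

For polynomial $\varphi_a$, Corollary \ref{c:macro} is the main theorem of \cite{BB1}, \cite{BB2}.

\begin{remark}
The range of scales is optimal. If $L'$ stays bounded in Corollary \ref{c:meso}, each observable depends only on the occupation numbers of boundedly many sites. It takes boundedly many values and cannot have a nondegenerate Gaussian limit. Likewise, the error in Theorem \ref{th:1} need not tend to zero with $1/L$ when $\delta$ does not. For $m=1$ and $g=2\pi(\mathbf 1_x-\mathbf 1_{x+1})$ one has $|\la e^{\ii h_I(g)}\ra|=1$, while $e^{-V_{11}/2}\to4/5$ by \eqref{split} below.
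\end{remark}

From now on $L$ is large. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\gamma,\varepsilon,M$, and on $p$ when a norm $\|\cdot\|_p$ with $p<\infty$ is estimated. ``Bulk'' means $\varepsilon$-bulk. Since $\varepsilon$ is arbitrary, we may also apply the lemmas with $\varepsilon/2$.

\section{The covariance kernel}\label{s:ker}

Let $(I,x)$ and $(J,y)$ be in the bulk, let $\eta>0$, and let $z=x\pm\ii\eta$, $w=y\pm\ii\eta$ with independent signs. Throughout the paper
\begin{gather*}
n=|I|,\quad k=|I\cap J|,\quad d=|x-y|+|I\triangle J|,\quad u=u_{|I|}(z),\quad v=u_{|J|}(w),\\
s=nu,\qquad \tilde s=\frac1{tu},\qquad \nu=\frac1{\tilde s-s},\qquad T(z,w)=\frac{kuv}{1-tkuv}.
\end{gather*}
Thus $s$ and $\tilde s$ are the roots of $ts^2+(t-z)s+n=0$. Put
\[
\Lambda_0(z,w)=1/u-tkv,\qquad \Lambda(z,w)=z-w-t|I\setminus J|\,u+t|J\setminus I|\,v .
\]
Equation \eqref{u} gives $\Lambda=(1/u-1/v)(1-tkuv)$ and $\nu=-t\,\partial_z\ln u$. Hence
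\begin{equation}\label{Tid}
\Lambda_0T=kv,\qquad \Lambda T=k(v-u),\qquad \nu T=\partial_z\ln(1-tkuv).
\end{equation}

\begin{lemma}\label{l:ker}
(a) The sign of $\im\tilde s$ is that of $\im z$, and $\im s$ has the opposite sign. We have $|s|\lesssim1$, $|1+s|\gtrsim1$ and
\[
|\im\tilde s|\asymp|\tilde s|\asymp|\tilde s-s|\asymp1+\eta/L .
\]
For $\eta\le L$ we have $|\im s|\gtrsim1$, and $s$ is a Lipschitz function of $(x,\eta,n)/L$ up to $\eta=0$.

(b) If $\im z=\im w$ then $|\Lambda_0|\asymp L+\eta$. If $\im z=-\im w$ then $|\Lambda|\asymp\eta+d$. In both cases $|T|\lesssim(\eta+d)^{-1}$.

(c) The kernel $\cC_\eta$ is symmetric and positive semidefinite, and \eqref{log} holds.
\end{lemma}

\begin{proof}
(a) Let $\im z>0$. We have $s\tilde s=n/t$, $s+\tilde s=(z-t)/t$ and $|s|<|\tilde s|$. This gives the signs, the bounds $|s|\lesssim1$ and $|\tilde s|\lesssim1+\eta/L$, and the equality $\im\tilde s=\eta/t+|\im s|$. For $0\le\eta\le L$ the point $(x,\eta,n)/L$ ranges over a compact set on which the roots are distinct and nonreal. This proves the claims for $\eta\le L$, and hence the displayed bounds. Also $|1+s|=|\tilde s+n/t|/|\tilde s|\ge\im\tilde s/|\tilde s|$.

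(b) In the first case $|\im\Lambda_0|\ge t|\im\tilde s|\gtrsim L+\eta$, and the upper bound is clear. In the second case
\[
|\im\Lambda|=2\eta+t|I\setminus J||\im u|+t|J\setminus I||\im v|\gtrsim\eta+|I\triangle J|,
\]
by (a) if $\eta\le L$, and because $|I\triangle J|\lesssim L$ otherwise. Moreover $\Lambda=x-y+O(\eta+|I\triangle J|)$. The bound on $T$ follows from \eqref{Tid} and $d\lesssim L$.

(c) Let $\im z=\im w=\eta$. Since $|tkuv|<1$,
\[
\cC_\eta=\frac1{\pi^2}\sum_{j\ge1}\frac{(tk)^j}{j}\im(u^j)\im(v^j).
\]
The kernel $k=|I\cap J|$ is positive semidefinite, and so are its powers. Next,
\begin{equation}\label{split}
2\pi^2\cC_\eta=\ln|u\Lambda_0(z,w)|+\ln|1/u-1/\bar v|-\ln|\Lambda(z,\bar w)|.
\end{equation}
For $\eta=1$ the three arguments are of orders $1$, $L$ and $1+d$, which is \eqref{log}.
\end{proof}

\section{Fluctuations for a single subgroup}\label{s:one}

Put $l_i=\lambda^I_i-i+1$, $1\le i\le n$. Adding a box of content $c$ moves one of these particles from $c$ to $c+1$. So if $f(c+1)-f(c)=g(c)$, then $h_I(g)$ is the centered linear statistic
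\[
[f]:=\sum_if(l_i)-\Bigl\la\sum_if(l_i)\Bigr\ra .
\]

Under \eqref{measure} the points $l_i+n-1$ form the Charlier ensemble, cf.\ \cite{J2}, \cite{BB2}. This is the determinantal process whose kernel $K$ is the projection onto the first $n$ of the orthonormal functions
\[
\psi_j(y)=e^{-t/2}\sqrt{\frac{j!}{y!}}\;t^{(y-j)/2}\,\frac1{2\pi\ii}\oint(1+\omega)^ye^{-t\omega}\frac{d\omega}{\omega^{j+1}},\qquad j,y\in\mathbb Z_{\ge0}.
\]
They satisfy
\begin{equation}\label{rec}
y\psi_j=\sqrt{t(j+1)}\,\psi_{j+1}+(j+t)\psi_j+\sqrt{tj}\,\psi_{j-1}.
\end{equation}
Let $\varrho(c)$ be the value of $\psi_{n-1}^2+\psi_n^2$ at $y=c+n-1$ (zero if $y<0$), so that $\sum_c\varrho(c)=2$. The variance of a linear statistic equals $\|(1-K)fK\|_{HS}^2=\frac12\sum(f(c)-f(c'))^2K(c,c')^2$ for real $f$. The Christoffel--Darboux formula therefore gives, for real or complex $f$,
\begin{equation}\label{var}
\|[f]\|_2^2\le\frac{tn}2\sum_{c\ne c'}\left|\frac{f(c)-f(c')}{c-c'}\right|^2\varrho(c)\varrho(c').
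\end{equation}
Part (b) of the next lemma is a form of a concentration inequality of Breuer and Duits \cite{BD1}.

\begin{lemma}\label{l:ch}
(a) If $(I,c)$ is in the bulk, then $\varrho(c)\lesssim1/L$.

(b) For real bounded $f$ we have $\ln\la e^{[f]}\ra\le\frac12e^{2|f|_\infty}\|[f]\|_2^2$.
\end{lemma}

\begin{proof}
(a) For $j\in\{n-1,n\}$ write $y=c+n-1=t+j+2\sqrt{tj}\cos\vartheta_0$. Then $y\asymp L$, and $\vartheta_0$ is bounded away from $0$ and $\pi$. Integrate over $\omega=re^{\ii\vartheta}$ with $r^2=j/t$. The function
\[
\ln|(1+\omega)^ye^{-t\omega}|=\tfrac y2\ln(1+r^2+2r\cos\vartheta)-tr\cos\vartheta
\]
of the variable $\cos\vartheta$ has a critical point at $\cos\vartheta_0$. Its second derivative is at most $-2yr^2/(1+r)^4\asymp-L$. So the contour integral is $O(L^{-1/2})\,(y/t)^{y/2}e^{-(y-t-j)/2}r^{-j}$, and Stirling's formula gives
\[
\psi_j(y)^2\lesssim\frac1L\cdot\frac{j!\,e^jj^{-j}}{y!\,e^yy^{-y}}\lesssim\frac1L .
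\]

(b) The measure tilted by $e^{\alpha[f]}$ is determinantal, and its kernel $K_\alpha$ is the orthogonal projection onto the range of $e^{\alpha f/2}K$. Thus $\partial_\alpha^2\ln\la e^{\alpha[f]}\ra=\|(1-K_\alpha)fK_\alpha\|_{HS}^2$. Since
\[
(1-K_\alpha)fK_\alpha=(1-K_\alpha)e^{\alpha f/2}\,(1-K)fK\,e^{-\alpha f/2}K_\alpha,
\]
this is at most $e^{2|f|_\infty}\|[f]\|_2^2$ for $0\le\alpha\le1$. Integrate twice.
\end{proof}

For $\eta\ge2$ we smooth a weight $g$ by setting
\begin{equation}\label{smooth}
g^\eta(c)=-\frac1\pi\sum_{x}g(x)\int_{-1}^1(1-|y|)\im\frac1{x+y+\ii\eta-c}\,dy .
\end{equation}
Then $g^\eta=g*\kappa_\eta$, where $\kappa_\eta$ is even and $0\le\kappa_\eta(c)\lesssim\eta/(\eta+|c|)^2$. The integer shifts of $(1-|y|)_+$ sum to $1$, so $\sum_c\kappa_\eta(c)=1$ exactly.

For $|\im z|\ge2$ let $\xi_I(z)=[f_z]$, where $f_z(c)=\ln(1+(z-c)^{-1})$. We have $f_z(c+1)-f_z(c)=\int_{-1}^1(1-|y|)(z+y-c)^{-2}dy$, and therefore
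\begin{equation}\label{deriv}
\frac{d}{d\eta}h_I(g^\eta)=\frac1{2\pi}\sum_xg(x)\bigl(\xi_I(x+\ii\eta)+\xi_I(x-\ii\eta)\bigr).
\end{equation}

\begin{lemma}\label{l:one}
Let $\eta\ge2$.

(a) If $(I,x)$ is in the bulk and $\xi=\xi_I(x\pm\ii\eta)$, then $\|\xi\|_p\lesssim\eta^{-1}$ and $\|e^\xi-1-\xi\|_p\lesssim\eta^{-2}$.

(b) If $g$ is supported in the bulk, then $\|h_I(g)-h_I(g^\eta)\|_2\lesssim\sqrt\eta\,|g|_2$.
\end{lemma}

\begin{proof}
(a) We have $|f_z|\le2/\eta$, and the difference quotients of $f_z$ are at most $2|z-c|^{-1}|z-c'|^{-1}$. By Lemma \ref{l:ch}(a) in the $\varepsilon/2$-bulk,
\[
\sum_c\frac{\varrho(c)}{|z-c|^2}\lesssim\frac1{L\eta}+\frac1{L^2+\eta^2}\lesssim\frac1{L\eta}.
\]
So \eqref{var} gives $\|\xi\|_2\lesssim\eta^{-1}$. Lemma \ref{l:ch}(b), applied to multiples of $\eta\re f_z$ and $\eta\im f_z$, now bounds all exponential moments of $\eta|\xi|$. Both claims follow.

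(b) The difference equals $[f]$, where $f$ is the discrete primitive of $g-g^\eta$ that vanishes at $\pm\infty$. It is the convolution of $g$ with a function of size $O(\eta/(\eta+|c|))$, whence $|f|_2^2\lesssim\eta|g|_1^2$. The Fourier transform of $\kappa_\eta$ satisfies $|1-\hat\kappa_\eta(\vartheta)|\lesssim\min(1,\eta|\vartheta|)$. Hence the pairs in \eqref{var} with both points in the $\varepsilon/2$-bulk contribute at most a constant times
\[
\sum_{c\ne c'}\frac{|f(c)-f(c')|^2}{(c-c')^2}\lesssim\int_{-\pi}^\pi|\vartheta||\hat f|^2d\vartheta\lesssim\int_{-\pi}^\pi\frac{|1-\hat\kappa_\eta|^2}{|\vartheta|}|\hat g|^2d\vartheta\lesssim\eta|g|_2^2 .
\]
Let $c$ be outside the $\varepsilon/2$-bulk, and put $Q=|g|_1\eta/(\eta+L)$. Then $|f(c)|\lesssim Q$. If $|c-c'|\le\varepsilon L/4$, then between $c$ and $c'$ we have $g=0$ and $|g^\eta|\lesssim Q/L$, so the difference quotient is $O(Q/L)$. Otherwise it is $O((Q+|f(c')|)/L)$. By Lemma \ref{l:ch}(a), such pairs contribute $O(Q^2+|f|_2^2/L)=O(\eta|g|_1^2/L)$. Finally, $|g|_1^2\lesssim L|g|_2^2$.
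\end{proof}

\section{The Perelomov--Popov matrix}\label{s:PP}

For $Y\in\cM\otimes\Mat_N$ put $\tr Y=\sum_iY_{ii}\in\cM$, $\tau(Y)=\la\tr Y\ra$ and $\|Y\|_p=\tau(|Y|^p)^{1/p}$. The trace $\tau$ is not normalized. We use $\tau$ and $\|\cdot\|_p$ in the same way on $\cM\otimes\Mat_N\otimes\Mat_N$. There $Y_1$ and $Y_2$ denote $Y$ placed in the first or the second matrix factor, and $\sigma=\sum e_{ij}\otimes e_{ji}$ is the flip of these factors, so that $\sigma Y_1=Y_2\sigma$. Elements $A\in\cM$ are identified with $A\otimes1$, and $\im Y=(Y-Y^*)/2\ii$.

For $A\in\cM$ let $A^+=(A^{(r+1)})_{r\ge0}$. Regarding the last tensor factor as a matrix index, we view $A^+$ as an element of $\cM\otimes\Mat_N$. The map $A\mapsto A^+$ is a $*$-homomorphism, and $E_{ij}^+=E_{ij}+e_{ij}$. Set
\[
DA=A^+-A,\qquad X=\sum_{i,j}E_{ji}\otimes e_{ij}.
\]
On $(\mathbb C^N)^{\otimes(r+1)}$ the matrix $X$ is the sum of the transpositions $(j,r+1)$, $j\le r$. Hence \emph{$X$ commutes with every $A^+$}.

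By permutation symmetry, \eqref{state} implies the Mecke formula $\la E_{ij}A\ra=t\,\tau(e_{ij}A^+)$. For a matrix $Y$, let $\widehat Y$ be obtained by applying $+$ to its entries, with the old matrix factor first and the new one second. Then $Y\mapsto\widehat Y$ is a homomorphism, $\widehat X=X_1+\sigma$, and the Mecke formula becomes
\begin{equation}\label{mecke}
\tau(XY)=t\,\tau(\sigma\widehat Y).
\end{equation}

Let $P_I$ be the coordinate projection onto $\mathbb C^I$, and let $X_I=P_IXP_I$. Functions of $X_I$ are taken on the range of $P_I$ and extended by zero. Define
\[
R=R_I(z)=(z-X_I)^{-1},\qquad S=\tr R .
\]
The product of the irreducible $U(I)$-module $\lambda$ with $\mathbb C^I$ is the sum of the modules obtained by adding a box to $\lambda$, and $X_I$ acts on each of them by the content of that box. Together with Weyl's dimension formula this gives
\begin{equation}\label{PP}
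Dh_I(g)=g(X_I),\qquad 1+S=\prod_{i=1}^n\Bigl(1+\frac1{z-l_i}\Bigr);
\end{equation}
the second identity is the formula of \cite{PP}. It follows that $1+S^+=(1+S)(1-R^2)^{-1}$. Functions of $\lambda^I$ commute with $X_I$. Note also that $RR^*=R^*R=-\im R/\im z$.

The resolvent identity reads $\widehat R=R_1+R_1\sigma\widehat R=R_1+\widehat R\sigma R_1$. Multiplying by $\sigma$ we get $\sigma\widehat R=R_2(\sigma+\widehat R)$ and $\widehat R\sigma=(\sigma+\widehat R)R_2$. We record
\begin{equation}\label{hat}
\begin{gathered}
\widehat R=R_1(1+\sigma\widehat R)=(1+\widehat R\sigma)R_1,\\
\sigma\widehat R=R_2(\sigma+\widehat R),\qquad \widehat R-R_1=(\sigma+\widehat R)R_2R_1 .
\end{gathered}
\end{equation}

\begin{lemma}[loop equation]\label{l:loop}
If $|\im z|=\eta\ge2$ and $G\in\cM$ is unitary, then
\[
-\la(S-s)(S-\tilde s)G\ra=\tau\bigl((1+S)R\,DG\bigr)+O\bigl(\eta^{-2}\|1+S\|_2^2\bigr).
\]
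\end{lemma}

\begin{proof}
Apply \eqref{mecke} to $Y=RG$, use \eqref{hat}, and take the trace over the first matrix factor:
\[
\la(zS-n)G\ra=t\,\tau\bigl(R(1+S^+)G^+\bigr)=t\,\tau\bigl((1+S)R(1-R^2)^{-1}G^+\bigr).
\]
Dropping $(1-R^2)^{-1}$ changes the last trace by at most $2\eta^{-1}\la|1+S|\tr RR^*\ra\le2\eta^{-2}\|1+S\|_2^2$. Now write $G^+=G+DG$ and use $zS-n-tS(1+S)=-t(S-s)(S-\tilde s)$.
\end{proof}

Transposition of a matrix with noncommuting entries preserves $\|\cdot\|_2$ but not the operator norm. For $R$ we have a substitute, which is a case of the quantum Liouville formula, cf.\ \cite{Mol}:
\begin{equation}\label{transp}
R^T=(1+S)\,(z+n-X_I^T)^{-1}.
\end{equation}
Here $X_I^T$ is self-adjoint and commutes with $S$. To prove \eqref{transp}, note that $R$ commutes with $E_{ji}+e_{ji}$ for $i,j\in I$. Since $X_{ij}=E_{ji}$, this gives $\sum_{j\in I}[X_{ij},R_{jl}]=S\delta_{il}-nR_{il}$ for $i,l\in I$. So the equation $zR_{il}-\sum_jX_{ij}R_{jl}=\delta_{il}$ becomes $(z+n)R_{il}-\sum_jR_{jl}X_{ij}=(1+S)\delta_{il}$, as required.

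The next lemma controls the noncommutativity.

\begin{lemma}\label{l:comm}
For any finite sets $I,J$, any bounded weight $g$ and any nonreal $w$,
\[
\|[h_I(g),R_J(w)]\|_1\le\frac{2\,\|g(X_I)\|_1}{|\im w|}.
\]
\end{lemma}

\begin{proof}
Since $\|g(X_I)\|_1=\sum_c|g(c)|\,\tau(\mathbf 1_c(X_I))$, it suffices to take $g=\mathbf 1_c$. Write $\cN_I(c)=\sum_{j\ge1}\Pi_j$, where $\Pi_j=\mathbf 1\{\cN_I(c)\ge j\}$. The elements
\[
D\Pi_j=\mathbf 1\{\cN_I(c)=j-1\}\,\mathbf 1_c(X_I)
\]
are projections with sum $\mathbf 1_c(X_I)$. As $\Pi_j$ commutes with $P_J$ and $\Pi_j^+$ commutes with $X$,
\[
[\Pi_j,R_J]=R_J[\Pi_j,X]R_J=-R_J[D\Pi_j,X]R_J .
\]
On each tensor power, the rank of this operator is at most twice the rank of $D\Pi_j$. Its norm is at most $|\im w|^{-1}$, because it is the commutator of $R_J$ with a projection. Hence $\|[\Pi_j,R_J]\|_1\le2\tau(D\Pi_j)/|\im w|$. Sum over $j$.
\end{proof}

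\section{Estimates for resolvents}\label{s:res}

We keep the notation of Section \ref{s:ker} and assume that $\eta\ge\eta_*$, where $\eta_*\ge2$ is a large constant. Define the row and column norms
\[
\|Y\|_\row=\|\tr YY^*\|_2^{1/2},\qquad \|Y\|_\col=\|\tr Y^*Y\|_2^{1/2}=\|Y^*\|_\row .
\]
They are the $L^4$ norms of the row and of the column formed by all the entries of $Y$, and both dominate $\|Y\|_2$. We have $\|Y_1Z_2\|_2^2=\la\tr(Y^*Y)\tr(ZZ^*)\ra$. So H\"older's inequality gives, for $A\in\cM$ and unitary $G\in\cM$,
\begin{equation}\label{holder}
\begin{gathered}
\|Y_1Z_2\|_2=\|Y_2Z_1\|_2\le\|Y\|_\col\|Z\|_\row,\\
\|AY\|_2\le\|A\|_4\|Y\|_\row,\qquad \|\tr(YGZ)\|_2\le\|Y\|_\row\|Z\|_\col .
\end{gathered}
\end{equation}
For a finite set $B$ we write $\theta=\sqrt{|B|/L}$.

\begin{lemma}\label{l:law}
Let $R=R_I(z)$ and $\xi=\xi_I(z)$.

(a) $\|S-s-(1+s)\xi\|_p\lesssim\eta^{-2}$. In particular, $\|S-s\|_p\lesssim\eta^{-1}$.

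(b) $\|R_{ii}-u\|_2\lesssim L^{-1}\eta^{-1/2}$ for $i\in I$.

(c) The row and column norms of $R$ are $O(\eta^{-1/2})$. Those of $P_BR$ and $RP_B$ are $O(\theta\eta^{-1/2})$ for any $B$.
\end{lemma}

\begin{proof}
(a) By \eqref{PP}, $1+S=Ae^\xi$ for a constant $A$. Let $\mu=\la S\ra$. Lemma \ref{l:one}(a) gives $1+\mu=A(1+O(\eta^{-2}))$ and $\|S-\mu\|_2\lesssim|A|/\eta$. Thus Lemma \ref{l:loop} with $G=1$ yields
\[
|\mu-s|\,|\mu-\tilde s|\lesssim\eta^{-2}|1+\mu|^2 .
\]
The imaginary parts of $\mu$ and $\tilde s$ have opposite signs. So $|\mu-\tilde s|\ge|\im\tilde s|\gtrsim1+|\tilde s|$, and hence $|1+\mu|\lesssim|\mu-\tilde s|$. We obtain $|\mu-s|\lesssim\eta^{-2}(1+|\mu-s|)$. If $\eta_*$ is large, this gives $\mu=s+O(\eta^{-2})$ and $A=1+s+O(\eta^{-2})$. Now use Lemma \ref{l:one}(a) again.

(b) Since $\tr RR^*=\tr R^*R=|\im S|/\eta$, the first claim of (c) follows from (a). Let $Y=P_IYP_I$ commute with $U\otimes U$ for all $U\in U(I)$, and put $Y^\circ=Y-n^{-1}(\tr Y)P_I$. Then $\|e^*Y^\circ e\|_2^2$ is the same for all unit vectors $e\in\mathbb C^I$. As $\tr Y^\circ=0$, its average over the sphere is $\|Y^\circ\|_2^2/(n(n+1))$. Hence
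\begin{equation}\label{iso}
\|Y_{ii}-n^{-1}\tr Y\|_2\le\|Y\|_2/n,\qquad i\in I.
\end{equation}
Taking $Y=R$ proves (b).

(c) By \eqref{iso}, both $R_{ii}$ and $(1+S)^*R_{ii}$ have $L^2$ norm $O(1/L)$. We have
\[
\sum_jR_{ij}(R_{ij})^*=-\frac{\im R_{ii}}{\im z},\qquad \sum_j(R_{ij})^*R_{ij}=-\frac{\im\bigl((1+S)^*R_{ii}\bigr)}{\im z}.
\]
The second identity is the diagonal entry of $(R^T)^*R^T$, computed from \eqref{transp}. Summing over $i\in B\cap I$ bounds both norms of $P_BR$. For $RP_B$ take adjoints and replace $z$ by $\bar z$.
\end{proof}

In the rest of this section
\begin{equation}\label{G}
G=U_1\cdots U_m,\qquad U_a=\exp\bigl(\ii h_{I_a}(g_a^\eta)\bigr),
\end{equation}
where the sets and weights satisfy the hypotheses of Theorem \ref{th:1}. The case $G=1$ is allowed, and the class of such $G$ is closed under adjoints. The smoothing scale $\eta$ is the same as $|\im z|$ and $|\im w|$. We index the pairs $(a,x)$ with $g_a(x)\ne0$ by letters $q,q'$, and for $q=(a,x)$ we write
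\[
g_q=g_a(x),\qquad z_q=x+\ii\eta,\qquad R_{(q)}=R_{I_a}(z_q).
\]

\begin{lemma}\label{l:DG}
(a) The row and column norms of $DG$ are $O(\eta^{-1/2})$, and $\|(DG)P_B\|_\col\lesssim\theta\eta^{-1/2}$.

(b) $\displaystyle\la\xi_I(z)G\ra=-\frac{\ii\nu}\pi\sum_qg_q\,\tau\bigl(R_I(z)(\im R_{(q)})G\bigr)+O(\eta^{-2})$.
\end{lemma}

\begin{proof}
(a) Put $W_a=g_a^\eta(X_{I_a})$. Then $U_a^+=e^{\ii W_a}U_a$, and
\begin{equation}\label{tele}
DG=\sum_aU_1^+\cdots U_{a-1}^+\,(e^{\ii W_a}-1)\,U_a\cdots U_m .
\end{equation}
By \eqref{smooth}, $W_a$ is an integral of imaginary parts of resolvents against a measure of total variation at most $|g_a|_1$. We have $\|\im R\|_1=|\im\la S\ra|\lesssim1$. So Lemma \ref{l:law} gives
\[
\|W_a\|_\infty\le\frac{|g_a|_1}\eta,\qquad \|W_a\|_1\lesssim|g_a|_1,\qquad \|W_aP_B\|_\col\lesssim\frac{|g_a|_1\min(1,\theta)}{\sqrt\eta}.
\]
The column norm is unchanged by unitary matrices on the left and by unitaries of $\cM$ on the right, and $|e^{\ii W_a}-1|^2\le W_a^2$. This proves the column bounds. The row bound is the column bound for $G^*$.

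(b) We have $-(S-s)(S-\tilde s)=(\tilde s-s)(S-s)-(S-s)^2$. Also $|\tau((S-s)R\,DG)|\lesssim\eta^{-2}$, by \eqref{holder} and (a). So Lemmas \ref{l:loop}, \ref{l:law}(a) and \ref{l:ker}(a) give
\[
\la\xi_I(z)G\ra=\nu\,\tau(R\,DG)+O(\eta^{-2}).
\]
As $\|R\|_\infty\le\eta^{-1}$ and $|\nu|\lesssim1$, it remains to show that
\[
\Bigl\|DG+\frac\ii\pi\sum_qg_q(\im R_{(q)})G\Bigr\|_1\lesssim\eta^{-1}.
\]
We change the $a$-th term of \eqref{tele} in four steps, each of which costs $O(|g_a|_1/\eta)$ in $\|\cdot\|_1$. First replace $e^{\ii W_a}-1$ by $\ii W_a$. Then replace each $U_b^+$ by $U_b$, using $\sum_b\|W_b\|_\infty\le M/\eta$. Next move $W_a$ to the far left; by Lemma \ref{l:comm},
\[
\|[U_b,W_a]\|_1\le\|[h_{I_b}(g_b^\eta),W_a]\|_1\lesssim|g_a|_1|g_b|_1/\eta .
\]
Finally remove the shift $y$ in \eqref{smooth}, using $\|R(z+y)-R(z)\|_1\le\|R(z+y)\|_2\|R(z)\|_2\lesssim\eta^{-1}$ for $|y|\le1$.
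\end{proof}

We now compute the traces that appear in Lemma \ref{l:DG}(b).

\begin{proposition}\label{p:two}
For $G$ as in \eqref{G} and all choices of signs in $z$ and $w$,
\[
\tau\bigl(R_I(z)R_J(w)G\bigr)=T(z,w)\la G\ra+O(\eta^{-3/2}).
\]
\end{proposition}

\begin{proof}
Write $R=R_I(z)$, $R'=R_J(w)$ and $\Theta=\tau(RR'G)$.

\emph{Step 1.} We claim that for every $B\subset J$,
\begin{equation}\label{ibp}
\tau(RXP_BR'G)=t(1+s)\,\tau(RP_BR'G)+t|B|v\,\Theta+O(|B|\eta^{-3/2}).
\end{equation}
The point is that the error is proportional to $|B|$. Put
\[
P=P_B,\quad Y=PR',\quad Z=(DG)P,\quad E=\widehat R-R_1,\quad E'=\widehat R'-R'_1 .
\]
By \eqref{hat}, \eqref{holder} and Lemmas \ref{l:law}(c) and \ref{l:DG}(a), each of
\begin{equation}\label{list}
R_1Y_2,\quad Y_2\widehat R',\quad Y_2(DG)_1,\quad Z_2R_1,\quad EP_2,\quad E'P_2,\quad \widehat RR_2P_2
\end{equation}
has $L^2$ norm $O(\theta/\eta)$. By \eqref{mecke} and \eqref{hat}, the left side of \eqref{ibp} is $t$ times
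\[
\tau\bigl(Y_2\,(\sigma+\widehat R')\,(G+(DG)_2)\,(R_1+E)\,P_2\bigr),
\]
where the last factor may be inserted because $Y=PY$. The projection $P_2$ commutes with $G$ and $R_1$.

The part containing $R_1$ is
\[
\tau(Y_2\sigma GR_1)+\tau(Y_2R_1'GR_1)+\tau(R_1Y_2\cdot E'P_2\,G)+\tau(Y_2\widehat R'\cdot Z_2R_1)+\tau(Y_2\sigma Z_2R_1).
\]
The first term equals $\tau(RPR'G)$. The second equals $\la\tr Y\cdot\tr(R'GR)\ra$. Here $\|\tr Y-|B|v\|_2\lesssim\theta^2\eta^{-1/2}$ by Lemma \ref{l:law}(b), and $\|\tr(R'GR)\|_2\lesssim\eta^{-1}$ by \eqref{holder}. So this term is $|B|v\Theta+O(\theta^2\eta^{-3/2})$. The third and fourth terms are $O(\theta^2\eta^{-2})$ by \eqref{list}. The fifth equals
\[
\sum_{i,j,l}\la Y_{lj}Z_{il}R_{ji}\ra=\tau(R^TY^TZ^T).
\]
By \eqref{transp}, its absolute value is at most $\eta^{-1}\|(1+S)Y\|_2\|Z\|_2\lesssim\theta^2\eta^{-2}$.

Since $E=(\sigma+\widehat R)R_2R_1$, the part containing $E$ is
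\begin{multline*}
\tau\bigl(Y_2\widehat R'\cdot(G^+)_2\cdot EP_2\bigr)+\tau\bigl(Y_2(DG)_1\cdot\sigma\cdot EP_2\bigr)\\
+\tau\bigl(R_1Y_2\cdot\sigma G\cdot\widehat RR_2P_2\bigr)+\tau(Y_2GR_2R_1).
\end{multline*}
The first three terms are $O(\theta^2\eta^{-2})$ by \eqref{list}. The last one equals $\tau(SYGRP)$. It differs from $s\,\tau(RPR'G)$ by at most $\|(S-s)Y\|_2\|RP\|_2\lesssim\theta^2\eta^{-2}$. As $t\theta^2=\gamma|B|$, \eqref{ibp} is proved.

\emph{Step 2: $\im z=\im w$.} Take $B=I\cap J$. Then $RP_BR'=RR'$ and $RXP_BR'=zRR'-P_IR'$. By Lemma \ref{l:law}(b), $\tau(P_IR'G)=kv\la G\ra+O(\eta^{-1/2})$. Since $z-t(1+s)=1/u$, equation \eqref{ibp} becomes
\[
\Lambda_0\Theta=kv\la G\ra+O\bigl((\eta+L)\eta^{-3/2}\bigr).
\]
Divide by $\Lambda_0$, using \eqref{Tid} and Lemma \ref{l:ker}(b).

\emph{Step 3: $\im z=-\im w$.} Computing $RXR'$ in two ways gives
\[
zRR'-P_IR'+RXP_{J\setminus I}R'=wRR'-RP_J+RP_{I\setminus J}XR'.
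\]
Multiply by $G$ and apply $\tau$. As $RP_{J\setminus I}=0$, \eqref{ibp} gives
\[
\tau(RXP_{J\setminus I}R'G)=t|J\setminus I|\,v\,\Theta+O(|J\setminus I|\eta^{-3/2}).
\]
The trace $\tau(RP_{I\setminus J}XR'G)$ is the complex conjugate of $\tau(R'^*XP_{I\setminus J}R^*G^*)$. In the same way it equals $t|I\setminus J|\,u\,\Theta+O(|I\setminus J|\eta^{-3/2})$. With Lemma \ref{l:law}(b) we obtain
\[
\Lambda\Theta=k(v-u)\la G\ra+O\bigl((\eta+|I\triangle J|)\eta^{-3/2}\bigr).
\]
Divide by $\Lambda$, again using \eqref{Tid} and Lemma \ref{l:ker}(b).
\end{proof}

\section{Asymptotic normality}\label{s:norm}

In this section we prove Theorem \ref{th:1}. Each index $q=(a,x)$ determines a bulk pair $(I_a,x)$. Let $s_q$, $\nu_q$, $d_{qq'}$, $\cC_\eta(q;q')$ and $T$ be the quantities of Sections \ref{s:main} and \ref{s:ker} for these pairs, with $s_q$ and $\nu_q$ taken at $z_q$. For $G$ as in \eqref{G}, put
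\begin{gather*}
\Phi(\eta)=\la G\ra,\qquad V(\eta)=\sum_{q,q'}g_qg_{q'}\,\cC_\eta(q;q')\ge0,\\
Q_{qq'}=\frac{T(z_q,z_{q'})-T(z_q,\bar z_{q'})}{2\ii}.
\end{gather*}
Then $V(1)=\sum_{a,b}V_{ab}$. As $\eta\to\infty$ with $L$ fixed, $\Phi(\eta)\to1$ and $V(\eta)\to0$. The last identity of \eqref{Tid} and the symmetry of $\cC_\eta$ give
\begin{equation}\label{Vprime}
V'(\eta)=-\frac2{\pi^2}\sum_{q,q'}g_qg_{q'}\re(\nu_qQ_{qq'}).
\end{equation}

\emph{Step 1: a differential equation.} Let $\eta\ge\eta_*$. Functions of $\lambda^{I_a}$ commute with each other and the state is tracial, so
\[
\Phi'(\eta)=\ii\sum_a\Bigl\la\frac{dh_{I_a}(g_a^\eta)}{d\eta}\,G_a\Bigr\ra,\qquad G_a=U_a\cdots U_mU_1\cdots U_{a-1}.
\]
Each $G_a$ is of the form \eqref{G}, and $\la G_a\ra=\Phi$. For $q=(a,x)$, Lemma \ref{l:DG}(b) and Proposition \ref{p:two} give
\[
\la\xi_{I_a}(z_q)G_a\ra=-\frac{\ii\Phi}\pi\sum_{q'}g_{q'}\,\nu_qQ_{qq'}+O(\eta^{-3/2}).
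\]
At $\bar z_q$ the same formula holds with $\nu_qQ_{qq'}$ replaced by its complex conjugate. By \eqref{deriv} and \eqref{Vprime},
\begin{equation}\label{ode}
\Phi'(\eta)=-\tfrac12V'(\eta)\Phi(\eta)+O(\eta^{-3/2}).
\end{equation}

\emph{Step 2: $V$ is almost decreasing.} The variance $V$ need not be bounded, so to integrate \eqref{ode} we need the bound
\begin{equation}\label{mono}
V(\eta)\le V(\eta_0)+O(1)\qquad\text{for }\eta\ge\eta_0\ge\eta_* .
\end{equation}
For $\eta\ge L$, Lemma \ref{l:ker} gives $|V'|\lesssim L/\eta^2$. Let $\eta_*\le\eta\le L$, and let $\alpha_q$ be the value of $(2|\im s_q|)^{-1/2}$ at $\eta=0$. There $\tilde s=\bar s$, so Lemma \ref{l:ker} gives
\[
\nu_q=-\ii\alpha_q\alpha_{q'}+O\Bigl(\frac{\eta+d_{qq'}}L\Bigr),\qquad |Q_{qq'}|\lesssim\frac1{\eta+d_{qq'}}.
\]
Hence $\re(\nu_qQ_{qq'})=\alpha_q\alpha_{q'}\im Q_{qq'}+O(1/L)$. By Proposition \ref{p:two} with $G=1$, we have $\im Q_{qq'}=\tau(\im R_{(q)}\im R_{(q')})+O(\eta^{-3/2})$. Therefore
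\[
V'(\eta)=-\frac2{\pi^2}\Bigl\|\sum_qg_q\alpha_q\im R_{(q)}\Bigr\|_2^2+O(L^{-1}+\eta^{-3/2}).
\]
Integrating these upper bounds for $V'$ proves \eqref{mono}.

Now multiply \eqref{ode} by $e^{(V(\eta)-V(\eta_0))/2}$ and integrate over $[\eta_0,\infty)$. We get
\begin{equation}\label{smoothclt}
\Phi(\eta_0)=e^{-V(\eta_0)/2}+O(\eta_0^{-1/2}).
\end{equation}

\emph{Step 3: removing the smoothing.} Replacing the unitary factors one at a time and using Lemma \ref{l:one}(b), we find
\[
\bigl|\la e^{\ii h_{I_1}(g_1)}\cdots e^{\ii h_{I_m}(g_m)}\ra-\Phi(\eta_0)\bigr|\le\sum_a\|h_{I_a}(g_a)-h_{I_a}(g_a^{\eta_0})\|_2\lesssim\delta\sqrt{\eta_0}.
\]
For $\eta\ge1$, formula \eqref{Vprime}, Lemma \ref{l:ker} and the Cauchy--Schwarz inequality give
\[
|V'(\eta)|\lesssim\sum_{a,b}\sum_{x,y}\frac{|g_a(x)||g_b(y)|}{\eta+|x-y|}\lesssim\frac\delta{\sqrt\eta}.
\]
Since $V\ge0$, it follows that $|e^{-V(\eta_0)/2}-e^{-V(1)/2}|\lesssim\delta\sqrt{\eta_0}$. Together with \eqref{smoothclt}, the total error is $O(\eta_0^{-1/2}+\delta\sqrt{\eta_0})$. We may assume $\delta>0$, and we have $\delta\le M$. The choice $\eta_0=\eta_*+1/\delta$ proves Theorem \ref{th:1}. \qed

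\section{Convergence in the sense of states}\label{s:lim}

\begin{proof}[Proof of Theorem \ref{th:2}]
Put $F_a=h_{I_a}(g_a)$. Since $|g_a|_2^2\le M|g_a|_\infty\to0$, Theorem \ref{th:1} shows that for every word $a_1,\dots,a_l$ the functions
\[
\Psi(\alpha_1,\dots,\alpha_l)=\la e^{\ii\alpha_1F_{a_1}}\cdots e^{\ii\alpha_lF_{a_l}}\ra
\]
converge pointwise on $\mathbb R^l$ to the corresponding Gaussian characteristic function.

In particular, each $F_a$ converges in law. It has the form $[f]$ with $|f|_\infty\le M$. If $\|F_a\|_2\to\infty$ along a subsequence, then $F_a/\|F_a\|_2\to0$ in probability. But this variable has variance $1$ and, by Lemma \ref{l:ch}(b), a bounded fourth moment, which is a contradiction. So $\|F_a\|_2$ is bounded, and by Lemma \ref{l:ch}(b) so is every $\|F_a\|_p$.

By H\"older's inequality, each partial derivative of $\Psi$ is bounded uniformly in $L$. By the Arzel\`a--Ascoli theorem the derivatives converge as well. The mixed derivative at the origin is $\ii^l\la F_{a_1}\cdots F_{a_l}\ra$.
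\end{proof}

\begin{proof}[Proof of Corollary \ref{c:point}]
Apply Theorem \ref{th:2} to $g_a=\sqrt{\pi/\ln L}\;\mathbf 1_{x_a}$ and use \eqref{log}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:meso}]
The observables are $h_{I_a}(g_a)$, where $g_a(c)$ is the integral of $\sqrt\pi\varphi_a$ over those $x$ for which $t(1-2\re\zeta)+L'x\in(c-\frac12,c+\frac12]$. These weights are supported in the $\varepsilon$-bulk for some fixed $\varepsilon$. They have zero sum, bounded $\ell^1$ norm, and $|g_a|_\infty=O(1/L')$.

Consider \eqref{split} with $\eta=1$. By \eqref{u}, both $tu$ and $tv$ tend to $-1/\bar\zeta$, uniformly on the supports. So the sum of the first two terms of \eqref{split} is $\ln L+\mathrm{const}+o(1)$, and it contributes $o(1)$ to $V_{ab}$. In the third term,
\[
\frac{\Lambda(z,\bar w)}{L'}\to x-x'+\frac{(y_a-y_b)\re\zeta+\ii\,d_{ab}\im\zeta}{|\zeta|^2}.
\]
By Lemma \ref{l:ker}(b), $|\Lambda|/L'$ is bounded above by a constant and below by a constant times $|x-x'|$. Dominated convergence gives the limit of $V_{ab}$, and Theorem \ref{th:2} applies.
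\end{proof}

\begin{proof}[Proof of Corollary \ref{c:macro}]
Each observable is $h_I(g)$, where $g(c)$ is the integral of $\sqrt\pi\varphi$ over $L^{-1}(c-\frac12,c+\frac12]$. We may set $g(c)=0$ for $c\le-n$, since $h_I(c)=0$ there. Take a large constant $A$ and a small $\varepsilon$. Write $g=g'+g''+g'''$, where $g'$ is the restriction of $g$ to the $\varepsilon$-bulk and $g'''$ is its restriction to $c>AL$.

Theorem \ref{th:2} applies to the weights $g'$. At the point $Lx$ we have $tu\to-1/\overline{\zeta_a(x)}$, so for $x\neq x'$ the kernel $\pi\,\cC_1$ converges to the kernel in the statement. By \eqref{log} it is dominated by a constant times $1+|\ln|x-x'||$. Thus the limiting covariance is the stated integral, with both intervals shortened by $\varepsilon$ at each end. In terms of the arguments $\vartheta,\vartheta'$ of $\zeta_a,\zeta_b$, the logarithm in this integral is $\ln|1-re^{\ii(\vartheta+\vartheta')}|-\ln|1-re^{\ii(\vartheta-\vartheta')}|$ with $0\le r\le1$. It is integrable, so the full integral is recovered as $\varepsilon\to0$.

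By H\"older's inequality it remains to check three facts for each $p$. The norms $\|h_I(g')\|_p$ must be bounded uniformly in $\varepsilon$ and $L$. We also need $\limsup_L\|h_I(g'')\|_p\to0$ as $\varepsilon\to0$, and $\|h_I(g''')\|_p\to0$ as $L\to\infty$.

Uniformly in $\varepsilon$, the weights $g'$ and $g''$ are $O(1/L)$ and have bounded primitives. So \eqref{var} and Lemma \ref{l:ch}(b) bound all moments of $h_I(g')$ and $h_I(g'')$. The primitive of $g''$ is constant on the $\varepsilon$-bulk. Hence, by \eqref{var}, $\|h_I(g'')\|_2^2$ is at most a constant independent of $\varepsilon$ times the mass of $\varrho$ outside the $\varepsilon$-bulk. By \eqref{rec}, for every $j$,
\[
\frac12\sum_c\varrho(c)\Bigl(\frac cL\Bigr)^j\to\frac1\pi\int_0^\pi(\gamma+2\sqrt{\gamma y_a}\cos\vartheta)^j\,d\vartheta .
\]
So $\varrho/2$, rescaled by $L$, converges weakly to the arcsine law on $|x-\gamma|\le2\sqrt{\gamma y_a}$. This gives the claim for $g''$ when $p=2$, and interpolation gives it for all $p$.

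Finally, the uncentered sum $\sum_cg'''(c)\cN_I(c)$ vanishes unless $\lambda_1>AL$, and then it is bounded by a polynomial in $\lambda_1$. By the RSK correspondence, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence in a uniform word over $n$ letters whose length is Poisson with mean $tn$. Counting such subsequences gives
\[
\mathrm{Prob}(\lambda_1\ge j)\le\frac{t^j}{j!}\binom{n+j-1}{j}\le\Bigl(\frac{et}j\Bigr)^j2^{n+j}\le e^{-j}\qquad\text{for }j\ge AL,
\]
if $A$ is large. This proves the claim for $g'''$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bi} P.~Biane, Representations of unitary groups and free convolution, Publ. RIMS 31 (1995).

\bibitem{Bor} A.~Borodin, CLT for spectra of submatrices of Wigner random matrices, Mosc. Math. J. 14 (2014), 29--38.

\bibitem{BB1} A.~Borodin, A.~Bufetov, A CLT for Plancherel representations of the infinite-dimensional unitary group, arXiv:1203.3010.

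\bibitem{BB2} A.~Borodin, A.~Bufetov, Plancherel representations of $U(\infty)$ and correlated Gaussian Free Fields, Duke Math. J. 163 (2014), 2109--2158.

\bibitem{BF} A.~Borodin, P.~Ferrari, Anisotropic growth of random surfaces in $2+1$ dimensions, Comm. Math. Phys. 325 (2014), 603--684.

\bibitem{BGG} A.~Borodin, V.~Gorin, A.~Guionnet, Gaussian asymptotics of discrete $\beta$-ensembles, Publ. Math. IH\'ES 125 (2017).

\bibitem{BD1} J.~Breuer, M.~Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, Adv. Math. 265 (2014).

\bibitem{BD2} J.~Breuer, M.~Duits, Universality of mesoscopic fluctuations for orthogonal polynomial ensembles, arXiv:1411.5205.

\bibitem{BG} A.~Bufetov, V.~Gorin, Fluctuations of particle systems determined by Schur generating functions, arXiv:1604.01110.

\bibitem{CNS} B.~Collins, J.~Novak, P.~\'Sniady, Semiclassical asymptotics of $\mathrm{GL}_N(\mathbb C)$ tensor products and quantum random matrices, arXiv:1611.01892.

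\bibitem{DJ} M.~Duits, K.~Johansson, On mesoscopic equilibrium for linear statistics in Dyson's Brownian Motion, arXiv:1312.4295.

\bibitem{J1} K.~Johansson, On fluctuations of eigenvalues of random Hermitian matrices, Duke Math. J. 91 (1998).

\bibitem{J2} K.~Johansson, Discrete orthogonal polynomial ensembles and the Plancherel measure, Ann. of Math. 153 (2001).

\bibitem{Kar} V.~Kargin, Limit theorems for linear eigenvalue statistics of overlapping matrices, arXiv:1407.4743.

\bibitem{Ku} J.~Kuan, Three-dimensional Gaussian fluctuations of non-commutative random surfaces along time-like paths, Adv. Math. 303 (2016).

\bibitem{LP} G.~Last, M.~Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

\bibitem{LRS} L.~Li, M.~Reed, A.~Soshnikov, Central limit theorem for linear eigenvalue statistics for submatrices of Wigner random matrices, arXiv:1504.05933.

\bibitem{LyP} A.~Lytova, L.~Pastur, Central limit theorem for linear eigenvalue statistics of random matrices with independent entries, arXiv:0809.4698.

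\bibitem{Mol} A.~Molev, Yangians and Classical Lie Algebras, American Mathematical Society, 2007.

\bibitem{PP} A.~M.~Perelomov, V.~S.~Popov, Casimir operators for semisimple Lie groups, Math. USSR Izv. 2 (1968).

\bibitem{Rap} G.~Raposo, A Gaussian hierarchy of Lie bracket fluctuations, arXiv:2612.41402.

\bibitem{Sh} M.~Shcherbina, Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices, arXiv:1101.3249.

\end{thebibliography}

\end{document}
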